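# The Number of Steps of Thurber's Geometric Algorithm from the Worst Start on a Gaussian Linear Program

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thurber's algorithm for linear programming moves, as far as it can, along the gradient of some face through the current point. We study it on the problem max{p·x : a_i·x ≤ 1, i = 1,…,⌊αn⌋}, where α > 2 is fixed and p and the a_i are independent standard Gaussian vectors in n dimensions. The starting point may depend on the data. With probability tending to one, the following hold. If the steepest direction is always taken, the number of steps from the worst starting point is exp(n^{1/3+o(1)}). If the faces may be chosen freely, some run has at least exp(n^{1/2−o(1)}) steps.

## §1. Introduction

In 1958 Thurber [15] proposed solving a linear program by crossing the faces of its polyhedron along their gradients. His motive was that every method then known was occasionally very slow. He proved that the procedure ends however the faces are chosen, with a bound doubly exponential in the number of constraints. He also proved that if the steepest direction is always taken, as by a pebble falling inside the polyhedron, then no face is used twice. Related procedures are Rosen's gradient projection [13] and the gravitational method of Chang and Murty [6]. Morin, Prabhu and Zhang [12] showed that the latter can take exponentially many steps, as Klee and Minty [10] had done for the simplex method.

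Such examples are built by hand. They do not tell us how often the slow occasions arise, or whether the steepest direction is a real protection on ordinary problems. We answer both questions for Gaussian problems with n variables and ⌊αn⌋ constraints, α > 2. With probability tending to one, such a problem has a starting point from which the pebble takes exp(n^{1/3−o(1)}) steps, and none from which it takes more than exp(n^{1/3+o(1)}). On the same problem, a bad choice of starting point and faces costs at least exp(n^{1/2−o(1)}) steps.

The polynomial bounds of Borgwardt [4], Spielman and Teng [14], and Bach and Huiberts [3] for random and perturbed programs concern the shadow vertex rule, started in a prescribed way. Their paths lie on a two-dimensional projection of the polyhedron, and ours have no such description. Bounds valid from every start are known for local search, notably for the maximum cut problem (Etscheid and Röglin [8]; Angel, Bubeck, Peres and Wei [1]). On complete graphs the bound of [1] is polynomial, and our results show that its analogue for the pebble is false. We know of no published subexponential upper bound or superpolynomial lower bound for Thurber's algorithm on Gaussian problems.

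## §2. The problem and the algorithm

Let:

- E_n denote Euclidean n-space;
- α > 2 be fixed, and m = ⌊αn⌋;
- p = a_0, a_1, …, a_m be independent standard Gaussian vectors in E_n;
- D = {x : a_i·x ≤ 1 for i = 1,…,m}.

The problem is to maximize p·x over D. For a set J of indices and a point x ∈ D, let:

- A_J be the matrix with rows a_i, i ∈ J, and cone(A_J) the cone generated by these rows;
- V_J be the kernel of A_J, P_J the orthogonal projection on V_J, and p_J = P_J p;
- T(x) be the set of constraints that are tight at x.

(Note: Almost surely any n rows are independent and every T(x) has at most n elements. We assume this throughout.)

A *step* from w ∈ D is made by choosing J ⊂ T(w) such that p_J ≠ 0 and w + λp_J ∈ D for some λ > 0, and then moving with the largest such λ. A *run* is a succession of steps.

The *steepest direction* v(x) is the projection of p on the cone of feasible directions at x. It is characterized by

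$$v=p-\sum_{i\in T(x)}\lambda_i a_i,\qquad \lambda_i\ge0,\quad a_i\cdot v\le0,\quad \lambda_i\,(a_i\cdot v)=0\quad(i\in T(x)).\tag{1}$$

It is also the shortest vector in p − cone(A_{T(x)}). By (1), v(x) = p_J for J = {i ∈ T(x) : a_i·v = 0}. Thus v(x) is an admissible choice unless it is zero, in which case x is optimal. A run that always makes this choice is a *steepest run*.

**Definition.** N_free is the greatest number of steps in a run, and N_steep is the greatest number in a steepest run. Both maxima are taken over all starting points in D.

## §3. Further notation and the geometry of the proofs

We write "whp" for "with probability tending to 1 as n → ∞". The letters c and C denote positive constants depending only on α, and n is always large. We shall prove that whp:

3.1) N_free ≥ exp(c (n/log n)^{1/2});

3.2) N_steep ≥ exp(c (n/log n)^{1/3});

3.3) N_steep ≤ exp(C n^{1/3} (log n)^{4/3}).

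The exponents have a geometric explanation. Set aside O(k) constraints. The others define a polyhedron with exponentially many faces, and the constraints set aside look different on each face. If the faces lie in well separated directions, we can choose one on which about n binary digits of this picture are prescribed.

We shall exhibit two cones that have runs of 2^k steps. The first, for free choice, requires O(k²) numbers to be correct to O(log n) digits. The second, for the pebble, requires them to O(k log n) digits, because the pebble loses speed at every turn and so most of its turns must be extremely slight. This gives 3.1) and 3.2). Assertion 3.3) says that the pebble has no substantially cheaper way of being slow.

We use the following known facts. Here g is a standard Gaussian vector.

**(A)** A 1-Lipschitz function of g exceeds its mean by t with probability at most e^{−t²/2}. If N unit vectors u have mutual distances at least κ, then E max u·g ≥ cκ√(log N) (Sudakov). See [2].

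**(B)** Whp all |a_i| ≤ 2√n, and the matrix of all the a_i has norm O(√n). Put ε_0 = 10^{−7}. For a small constant δ > 0, whp the eigenvalues of A_I A_I^T/n lie in [1−ε_0, 1+ε_0] for all I ⊂ {0,…,m} with |I| ≤ 3δn. See [5].

**(C)** If δ is small enough, whp every I ⊂ {1,…,m} with |I| ≤ 3δn equals T(x) for some x ∈ D. This is the polar form of the neighborliness of Gaussian polytopes [7].

**(D)** Let A′ be an m′×n′ standard Gaussian matrix with m′/n′ → α, and let D′ = {x : A′x ≤ **1**}. Whp D′ lies in a ball of radius C about 0, and E_g max_{x∈D′} g·x ≥ c√n′.

To see (D), note that Gordon's min-max inequality [9] and (A) give, whp,

$$|(A'u)_+|\ge\sqrt{m'/2}-\sqrt{n'}-o(\sqrt{n'})\quad\text{for all unit }u,$$

while |(A′x)_+| ≤ √m′ on D′. Next, central n′-dimensional sections of [−1,1]^{m′} have volume at least 2^{n′} (Vaaler [16]). Hence vol D′ ≥ (2/‖A′‖)^{n′}, which is at least the volume of a ball of radius c. Among convex bodies of given volume the ball has least mean width (Urysohn; see [2]), and the second claim follows.

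**(E)** For each c > 0 there is β > 0 with this property. Among any e^{cn} subsets of {1,…,m} there are e^{cn/2} of equal size with |J∖J′| ≥ βn for each pair. One takes the commonest size and chooses greedily.

**Definition.** A family of nonzero subspaces is *κ-separated* if unit vectors taken from different members are always at distance at least κ.

## §4. Prescribing the projections of a Gaussian vector

The next lemma is in the spirit of Lueker's theorem that random subset sums approximate a target with exponential accuracy [11]. It asks only that the subspaces be separated, and not that they be nearly orthogonal.

**Lemma 1.** For each κ > 0 there is B such that the following holds for large n. Let log²n ≤ d ≤ n and e^{−n} ≤ ε ≤ 1/n. Let W_ω, ω ∈ Ω, be a κ-separated family of subspaces of E_n of dimension at most d, with |Ω| ≥ ε^{−Bd}. Let Π_ω be the projection on W_ω, and let z_ω ∈ W_ω with |z_ω| ≤ √d. Then with probability at least 1 − n^{−2},

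$$|\Pi_\omega g-z_\omega|\le\varepsilon$$

for at least ε^{Bd}|Ω| of the ω.

*Proof.* Put N = ⌈e^{Hd}⌉. By (A) we may choose H = H(κ) so that E max(−u_ω·g) ≥ 2√d for any group of N indices and any unit vectors u_ω ∈ W_ω. Put Λ = 1 + √(2H+4). By (A) again, with probability at least 1 − e^{−d/2} − Ne^{−(H+2)d} ≥ 1 − 2e^{−d/2}, some member of the group satisfies

$$u_\omega\cdot g\le-\sqrt d,\qquad |\Pi_\omega g|\le\Lambda\sqrt d.\tag{2}$$

Let ρ = (1−Λ^{−2})^{1/2}, σ_t = ρ^t/Λ and r_t = Λρ^t√d. Since Σ_{t≥0} σ_t² = 1, we may write g = Σ σ_t g_t with independent standard Gaussian g_t. Put

$$y_{\omega,t}=\Pi_\omega\sum_{s<t}\sigma_sg_s-z_\omega .$$

We construct sets Ω_t, depending only on g_0,…,g_{t−1}, on which |y_{ω,t}| ≤ r_t. Take Ω_0 = Ω.

Given Ω_t, let u_ω be the direction of y_{ω,t}, or any unit vector of W_ω if y_{ω,t} = 0. Let Ω_{t+1} consist of those ω ∈ Ω_t for which g_t satisfies (2). For such an ω, writing y = |y_{ω,t}|,

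$$|y_{\omega,t+1}|^2\le y^2-2r_ty/\Lambda^2+r_t^2/\Lambda^2 .$$

The right side is convex in y, and is at most ρ²r_t² at both y = 0 and y = r_t. Hence |y_{ω,t+1}| ≤ r_{t+1}.

If |Ω_t| ≥ N, form ⌊|Ω_t|/N⌋ disjoint groups of size N. By Markov's inequality, with probability at least 1 − 4e^{−d/2}, at least half of them contribute to Ω_{t+1}. In that case |Ω_{t+1}| ≥ |Ω_t|/(4N).

Let T be least with (Λ+2)ρ^T√n ≤ ε. Then T = O(log(1/ε)), so we may choose B with (4N)^T ≤ ε^{−Bd}. This also keeps |Ω_t| ≥ N for t < T. The tail Σ_{t≥T} σ_t g_t has length at most 2ρ^T√n, except with probability e^{−n/2}. Thus every member of Ω_T has the required property. The total probability of failure is at most 4Te^{−d/2} + e^{−n/2} ≤ n^{−2}. ∎

## §5. An example for free choice of faces

Consider a simplicial cone {Σ s_i e_i : s ≥ 0} with objective q. A face is given by the set F of its *free* coordinates, the others being zero. Let E be the matrix with columns e_i, and E_F the submatrix with columns in F. Motion along the gradient of the face has rates

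$$\dot s_F=(E_F^TE_F)^{-1}E_F^Tq.\tag{3}$$

Let f_j, t_{j1}, t_{j2} (1 ≤ j ≤ k) be an orthonormal basis of 3k-space, and put t_{01} = t_{02} = 0. With Λ a large absolute constant, define the three edges of *level* j by

$$e_{j1}=\Lambda f_j-4(t_{j-1,1}+t_{j-1,2}),\qquad e_{j2}=e_{j1}+t_{j1},\qquad e_{j3}=e_{j2}+t_{j2}.$$

Define q by q·e_{jr} = r − 4. Then q·t_{jr} = 1.

If x = Es and μ_j = s_{j1}+s_{j2}+s_{j3}, with μ_{k+1} = 0, then

$$\mu_j=x\cdot f_j/\Lambda,\qquad s_{j2}+s_{j3}=x\cdot t_{j1}+4\mu_{j+1},\qquad s_{j3}=x\cdot t_{j2}+4\mu_{j+1}.$$

Hence ‖E‖ and ‖E^{−1}‖ are bounded independently of k, and |q| = O(√k).

The edges of one level are nearly parallel. Motion along one of them is slow. Motion across the thin face between two of them is fast, and is strong enough to lift the next level.

**Lemma 2.** For large k this cone has a run of at least 2^k steps. The same is true if E and q are each altered by at most 1/k in norm.

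*Proof.* Put ε = Λ^{−2}. We use two kinds of faces at level j. In both, exactly one coordinate of each level i < j is free, either s_{i2} or s_{i3}. We call these coordinates *waiting*.

- In a *crossing* from r to r+1 (r = 1, 2), the other free coordinates are s_{jr}, s_{j,r+1} and, if j < k, s_{j+1,1}.
- In a *fall*, the only other free coordinate is s_{j3}.

Put t = t_{jr} for a crossing and t = 0 for a fall. Choose one free edge g_i from each level that has one, taking g_j = e_{jr} in a crossing. Write the gradient of the face as (1+τ)t + Σ ξ_i g_i, with τ = 0 in a fall.

We have g_i·g_l = Λ²δ_{il} + O(1), and g_i·g_l = 0 for |i−l| > 1. Also g_i·t = O(1), and it vanishes unless i is j or j+1. The normal equations therefore give

$$\tau=O(\max|\xi_l|),\qquad \Lambda^2\xi_i=(q-t)\cdot g_i+O(\max|\xi_l|),$$

with constants independent of k and Λ. Thus ξ_i = ε(q−t)·g_i + O(ε²) and τ = O(ε).

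Now (q−t)·g_i equals −2 or −1 for a waiting edge, 1 for e_{j+1,1} in a crossing, and −1 for e_{j3} in a fall. So we may fix Λ ≥ 100 such that the following hold with room to spare:

- a waiting coordinate has |ṡ| ≤ 3ε;
- in a crossing, −ṡ_{jr} and ṡ_{j,r+1} lie in [1/2, 2], and ṡ_{j+1,1} lies in [ε/2, 2ε];
- in a fall, ṡ_{j3} ≤ −ε/2.

The permitted alteration changes the rates (3) by O(k^{−1/2}), so these bounds persist.

We define a procedure R_j. It begins with s_{j1} = μ > 0 and all other coordinates of levels ≥ j equal to zero. It consists of

> crossing from 1 to 2; R_{j+1}; crossing from 2 to 3; R_{j+1}; fall,

where R_{k+1} is empty. We claim that, if the sign constraints on the waiting coordinates of levels < j are disregarded, R_j is a run. We claim also that it lasts at most 100μ/ε and ends with all levels ≥ j at zero. We use downward induction on j.

Suppose a crossing begins with s_{jr} = μ′. The coordinates it releases increase, so its direction is feasible. It ends when s_{jr} = 0, after a time between μ′/2 and 2μ′. At that moment s_{j,r+1} ∈ [μ′/4, 4μ′] and, if j < k, s_{j+1,1} ∈ (0, 4εμ′]. The ensuing R_{j+1} lasts at most 400μ′, and changes s_{j,r+1} by at most 1200εμ′ ≤ μ′/8. So s_{j,r+1} stays positive and ends at most 5μ′.

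It follows that the fall begins with s_{j3} ≤ 25μ. The total time is at most 402(μ+5μ) + 50μ/ε ≤ 100μ/ε, which proves the claim. For j = 1 no constraint is disregarded, and R_1 has at least 2^k steps. ∎

## §6. Long runs with free choice of faces

Let K ≤ √n, S = {1,…,K} and Q = {K+1,…,m}.

**Lemma 3.** There are constants c, κ > 0 such that whp A_Q admits e^{cn} sets J ⊂ Q of size n−K, each with a point x_J, having these properties:

$$|x_J|\le C,\qquad A_Jx_J=\mathbf 1,\qquad a_i\cdot x_J\le1-n^{-2}\quad(i\in Q\setminus J),$$

and the subspaces W_J = V_J + ℝx_J are κ-separated.

*Proof.* Let D′ be the section of {x : A_Q x ≤ **1**} by a fixed subspace of dimension n−K. Let x be the vertex of D′ that maximizes an independent Gaussian objective g. By (A) and (D), whp g·x ≥ c_0√n for a constant c_0 > 0, and hence whp |x| ≥ c_0/2.

Condition on the tight set J of x, on A_J, and on g. The other rows are then independent Gaussian vectors, each conditioned on a_i·x ≤ 1, an event of probability at least 1/2. If |x| ≥ c_0/2, the probability that one of them has slack below n^{−2} is O(mn^{−2}) = o(1).

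So whp A_Q has the following property. With probability at least 1/2 over g, the optimal vertex has the required slacks and satisfies g·x ≥ c_0√n. A fixed point of length at most C satisfies the last inequality with probability at most exp(−c_0²n/2C²). There must therefore be exponentially many such vertices. By (E), we keep exponentially many whose tight sets satisfy |J∖J′| ≥ βn.

Suppose that unit vectors u ∈ W_J and u′ ∈ W_{J′} are within κ of each other. We have A_J u = t**1** and A_{J′}u′ = t′**1**, where |t|, |t′| ≤ n. By (B), A_{J∪J′}u is within O(κ√n) of the vector equal to t on J and to t′ on J′∖J. This remains true after u is moved to a κ-net of the sphere and t, t′ are rounded to multiples of κ.

For fixed J, J′, u, t, t′, the vector A_{J∪J′}u is standard Gaussian in at least (1+β/2)n dimensions. The event thus has probability at most (Cκ)^{(1+β/2)n}. There are at most 4^m(3/κ)^n(3n/κ)² choices, and for small κ the product tends to zero. ∎

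**Theorem 1.** For the Gaussian problem of §2, whp N_free ≥ exp(c(n/log n)^{1/2}).

*Proof.* Let k = ⌊c_1(n/log n)^{1/2}⌋ with c_1 small, and K = 3k. Fix A_Q satisfying Lemma 3 and ‖A_Q‖ = O(√n). Identify each V_J isometrically with the space of §5. Let b_1,…,b_K be the rows of E^{−1}.

For a_i, i ∈ S, take as target the vector z ∈ W_J with P_J z = −b_i and z·x_J = 1. It has length O(1). Indeed |b_i| and |x_J| are O(1), and the component of x_J normal to V_J has length at least √(n−K)/‖A_Q‖ ≥ c. For p take the target q/|q|.

Apply Lemma 1 to p, a_1,…,a_K in turn, with d = K+1 and ε = n^{−5}, keeping each time the sets J that succeed. In all we keep a fraction at least exp(−5B(K+1)² log n). If c_1 is small, enough sets remain for every application, and whp some J survives.

For this J and all i ∈ S,

$$|P_Ja_i+b_i|\le n^{-5},\qquad |a_i\cdot x_J-1|=O(n^{-5}).$$

Since ‖E‖ = O(1), the constraints of S are all tight at a point x* ∈ x_J + V_J within O(n^{−4}) of x_J. Those of Q∖J are still slack there.

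Near x*, the face of D on which J is tight is therefore a simplicial cone. Its edge matrix and its objective |q|p_J are within 1/k of E and q. A positive factor in the objective does not affect runs, and gradients of subfaces are the same whether computed from p or from p_J. So the run of Lemma 2, scaled down to lie close to x*, is a run in D. ∎

## §7. An example for the steepest direction

We now need a cone in which the pebble itself takes many steps. Its normals will be nearly orthogonal, as projected Gaussian rows are on a face of high dimension.

Let K = 4k. Identify 1,…,K with the pairs (j,r), where 1 ≤ j ≤ k and 1 ≤ r ≤ 4. Let

$$(\theta_1,\theta_2,\theta_3,\theta_4)=(1/8,\,2/8,\,4/8,\,5/8),\qquad 0<\eta\le\varepsilon_0/K .$$

Define the off-diagonal entries of a symmetric array G*, indexed by 0,…,K, by

$$G^*_{0,(j,r)}=\eta^j,\qquad G^*_{(j-1,r'),(j,r)}=(-1)^{r'+1}(1+\theta_r)\,\eta,$$

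all others being zero.

**Lemma 4.** Let u_0,…,u_K have a Gram matrix G with eigenvalues in [1−ε_0, 1+ε_0] and off-diagonal entries within η^{k+1} of those of G*. Then the cone {y : u_i·y ≤ 0, 1 ≤ i ≤ K}, with objective u_0, has a steepest run of at least 2^k steps. At every point of the cone the multipliers in (1) satisfy |λ| ≤ 4η.

*Proof.* Extend λ by zero to the constraints that are not tight. By (1), the vector u_0 − Σλ_i u_i is orthogonal to Σλ_i u_i. Hence (1−ε_0)|λ|² ≤ Σλ_i G_{i0} ≤ 3η|λ|, which gives the last statement.

Let y(t), t ≥ 0, move with right derivative equal to the steepest direction. Scale the slacks and multipliers by putting −u_{jr}·y = η^jσ_{jr} and λ_{jr} = η^jμ_{jr}. Define the *signal* of level j and a measure of its size by

$$\chi_j=\mu_{j1}-\mu_{j2}+\mu_{j3}-\mu_{j4},\qquad H_j=1+\max_r\mu_{jr},$$

with χ_0 = 0 and H_0 = H_{k+1} = 1. Then

$$\dot\sigma_{jr}=\mu_{jr}+\phi_{jr},\qquad \phi_{jr}=-1+(1+\theta_r)\chi_{j-1}+e_{jr},\qquad |e_{jr}|\le\varepsilon_0(H_j+H_{j+1}).$$

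Here the diagonal of G contributes at most ε_0μ_{jr} to e_{jr}, and level j+1 contributes at most 8η²H_{j+1}. The deviations from G* contribute at most η(1+Σλ_i) ≤ 2η.

Conditions (1) now say:

$$\mu_{jr}=-\phi_{jr}\ \text{ if }\sigma_{jr}=0\text{ and }\phi_{jr}<0;\qquad \mu_{jr}=0\ \text{ otherwise.}\tag{4}$$

In particular H_j ≤ 8H_{j−1} + ε_0(H_j+H_{j+1}). Downward induction gives H_j ≤ 10H_{j−1} for all j. Consequently, whenever H_{j−1} ≤ 3,

$$|e_{jr}|\le330\,\varepsilon_0\le\gamma:=10^{-4}.$$

Start with σ_{1r} = θ_r and all other σ equal to zero. We prove the following for j = 1,…,k.

> On the time interval [0,1) we have H_j ≤ 3. There are 2^j nonempty intervals [t, t+ℓ), called *pulses*, whose doubles [t, t+2ℓ) are disjoint and lie in [0,1). On the pulses |χ_j − 1| ≤ 12γ, and elsewhere |χ_j| ≤ 6γ.

Assume this for j−1. For j = 1 regard [−1,0) as the only pulse of level 0, since the initial slacks are those which it would leave. On the pulses of level j−1 we have |φ_{jr} − θ_r| ≤ 25γ. Off them we have |φ_{jr} + 1| ≤ 13γ.

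By (4), during a pulse of length ℓ the four slacks of level j rise from zero. Afterwards they descend, and on reaching zero they stay there until the next pulse. The rth reaches zero at a time τ_r after the end of the pulse, where |τ_r − θ_rℓ| ≤ ℓ/100. Hence 0 < τ_1 < τ_2 < τ_3 < τ_4 < ℓ. Also H_j ≤ 3 throughout.

At each moment the positive multipliers of level j are therefore μ_{j1},…,μ_{ji} for some i with 0 ≤ i ≤ 4. Each equals 1 − (1+θ_r)χ_{j−1} − e_{jr}, and |χ_{j−1}| ≤ 6γ if i > 0. Thus

$$|\chi_j|\le\tfrac14\cdot6\gamma+4\gamma\le6\gamma\quad(i\text{ even}),\qquad |\chi_j-1|\le\tfrac{11}{8}\cdot6\gamma+3\gamma\le12\gamma\quad(i\text{ odd}).$$

So each old pulse yields two new ones, [τ_1,τ_2) and [τ_3,τ_4), in time measured from its end. Their doubles are disjoint and end before ℓ, because 2τ_2 − τ_1 < τ_3 and 2τ_4 − τ_3 < ℓ. This completes the induction.

The signal χ_k is constant during each step and has 2^k pulses. Hence at least 2^k steps are completed before time 1. ∎

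## §8. Long runs in the steepest direction

The pebble will not remain on an arbitrary face. We need many faces against which it is pressed.

Let K ≤ √n, let S and Q be as in §6, and put S_0 = {0,…,K}. For J ⊂ Q write

$$p-p_J=A_J^T\nu^J,\qquad \nu^J=(A_JA_J^T)^{-1}A_Jp .$$

**Lemma 5.** There are constants c, κ > 0 and a family of sets J ⊂ Q, determined by A_Q and p, for which the following hold whp. The family has at least e^{cn} members. Each has |J| ≤ δn and all entries of ν^J at least n^{−3}. The subspaces span{P_J a_i : i ∈ S_0} are κ-separated.

*Proof.* Let ℓ = ⌊δn⌋. For I ⊂ Q of size ℓ, let J(I) be the set of rows with positive coefficient in the projection of p on cone(A_I). Almost surely, J(I) = J exactly when ν_i^J > 0 for i ∈ J and a_i·p_J < 0 for i ∈ I∖J.

We use the familiar sign symmetry of random cones. Reversing one row reverses one of these ℓ numbers and leaves the others unchanged. Their signs are therefore independent and fair, and independent of their absolute values. In particular J(I) is a uniformly distributed subset of I.

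Given the rows, ν_i^J is Gaussian with standard deviation at least 1/|a_i|. So |ν_i^J| < n^{−3} has probability at most n^{−5/2}. It follows that whp, for at least half of all I, the set J(I) has at least ℓ/3 elements and all its multipliers are at least n^{−3}. Any one such set lies in a fraction at most (ℓ/|Q|)^{ℓ/3} ≤ 2^{−ℓ/3} of the I. So there are exponentially many of them, and by (E) we keep exponentially many with |J∖J′| ≥ βn.

It remains to prove separation. For a vector ξ indexed by S_0, write

$$P_JA_{S_0}^T\xi=A_{S_0}^T\xi-A_J^T\tau,\qquad \tau=(A_JA_J^T)^{-1}A_JA_{S_0}^T\xi .$$

We claim that, for small κ, whp

$$|\tau_I|\ge2\kappa|\xi|\quad\text{for all }\xi\text{ and all }I\subset J\subset Q\text{ with }|I|\ge\beta n,\ |J|\le\delta n.\tag{5}$$

Fix A_Q satisfying (B), and fix I, J and a unit ξ. Then τ is Gaussian with covariance (A_J A_J^T)^{−1}, whose eigenvalues are at least 1/(2n). Hence |τ_I| ≤ 4κ has probability at most (Cκ)^{βn}. For small κ we may sum this over the at most 3^m pairs I, J and over a κ-net of vectors ξ, which has e^{o(n)} points. By (B), the map ξ ↦ τ has norm at most 2. This proves (5).

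Now let u = P_J A_{S_0}^T ξ be a unit vector, so that |ξ| ≥ (2n)^{−1/2}. Let u′ lie in the subspace belonging to J′. Then u − u′ is a combination of the rows in S_0 ∪ J ∪ J′, with coefficients −τ_i on J∖J′. By (B) and (5), |u − u′| ≥ (n/2)^{1/2}|τ_{J∖J′}| ≥ κ. ∎

**Theorem 2.** For the Gaussian problem of §2, whp N_steep ≥ exp(c(n/log n)^{1/3}).

*Proof.* Let k = ⌊c_1(n/log n)^{1/3}⌋ with c_1 small, K = 4k and η = n^{−4}. For each J in Lemma 5 put u_i = P_J a_i/√n, i ∈ S_0. The Gram matrix of these vectors is a Schur complement of one of the matrices in (B). So its eigenvalues lie in [1−ε_0, 1+ε_0].

Apply Lemma 1 to a_1,…,a_K in turn, with d = K and ε = η^{k+1}. For a_i use the subspaces span{u_0,…,u_{i−1}}, and the targets z in them defined by

$$z\cdot u_l=\sqrt n\,G^*_{il}\qquad(l<i).$$

These targets have length at most 1. The subspaces and targets depend only on A_Q and a_0,…,a_{i−1}. By Lemma 5, whp the subspaces are κ-separated at every stage. The fraction of sets kept in all is at least exp(−4B(k+1)K² log n). So if c_1 is small, whp some J survives. Since u_i·u_l = a_i·u_l/√n, its vectors u_i satisfy the hypotheses of Lemma 4.

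By (C) there is x* ∈ D with T(x*) = J ∪ S. Place the run of Lemma 4 in x* + V_J, scaled so that no other constraint becomes tight. Its direction at any point, multiplied by √n, is

$$P_J(p-A_S^T\lambda)=p-A_S^T\lambda-A_J^T\nu,\qquad \nu=\nu^J-(A_JA_J^T)^{-1}A_JA_S^T\lambda .$$

By (B), |ν − ν^J| ≤ 2|λ| ≤ 8η < n^{−3}, so ν > 0. Thus conditions (1) hold in D, and the run is a steepest run of D. ∎

## §9. An upper bound for all steepest runs

Let v_1, v_2, … be the directions of a steepest run. As in §2, v_s = p_{J_s}, where J_s is the set of constraints that remain tight during step s. We have |J_s| < n and p − v_s ∈ cone(A_{J_s}).

At the end w of step s, the convex set p − cone(A_{T(w)}) contains v_s, and its shortest vector is v_{s+1}. Hence

$$|v_s-v_{s+1}|^2\le|v_s|^2-|v_{s+1}|^2 .$$

The blocking constraint shows that v_{s+1} ≠ v_s, so the speeds decrease and the J_s are distinct. This is a quantitative form of Theorem 9 of [15]. By Cauchy's inequality,

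$$|v_s-v_t|^2\le(t-s)\,(|v_s|^2-|v_t|^2)\qquad(s<t).\tag{6}$$

As in [1, 8], we shall show that a long stretch with little change requires too many coincidences. The difficulty here is that faces of low dimension can be very badly conditioned. So we first show that the pebble can use only a few such faces.

**Lemma 6.** Let Q be any subset of {1,…,m}, and let 1 ≤ d < n. Consider the sets J ⊂ Q of size n−d such that

(i) p − p_J ∈ cone(A_J);

(ii) |a_i| ≤ n for i ∈ Q∖J, and some x with |x| ≤ n satisfies A_J x = **1** and A_Q x ≤ **1**.

Their expected number is at most 16(mn⁴)^d.

*Proof.* Given the rows, (i) has probability γ_J, the fraction of the unit ball of the row space of A_J occupied by cone(A_J).

Put ζ = 1/(mn). Call J *wide* if {x : A_Q x ≤ **1**} contains an open d-dimensional ball of radius ζ/n, centered within n of the origin, on which the tight set is exactly J. Fix A_J and multiply the other rows of A_Q by 1−ζ. This maps the event (ii) into the event that J is wide. The map does not lower the Gaussian density, and its Jacobian is at least (1−ζ)^{mn} ≥ 1/4. The expected number in question is therefore at most 4 E Σ_{J wide} γ_J.

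We bound this sum as in Steiner's formula. For each wide J, form the vector sum of its ball and the part of cone(A_J) within n² of the origin. These sets are disjoint, since the nearest point of the polyhedron determines J. They lie in a ball of radius n²+n+1. With ω_d the volume of the unit d-ball, we obtain

$$\sum_{J\text{ wide}}\omega_d(\zeta/n)^d\,\gamma_J\,\omega_{n-d}\,n^{2(n-d)}\le4\,\omega_n\,n^{2n}.$$

Since ω_n ≤ ω_d ω_{n−d}, the sum of the γ_J is at most 4(mn⁴)^d. ∎

With C_1 a large constant, put

$$L=\lceil C_1(n\log n)^{1/3}\rceil,\qquad h=\lceil2m/L\rceil,\qquad M=m^L .$$

From now on all index sets lie in {1,…,m}, and sets named J have fewer than n elements.

**Definition.** An index i ∉ J is *flat* for J if |a_i·p_J| ≤ e^{−L}|p_J|.

**Lemma 7.** Whp all of the following hold.

a) For all J and i ∉ J, we have |p_J| ≥ e^{−m} and |a_i·p_J| ≥ e^{−m}|p_J|.

b) No J has h flat indices.

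c) No J with |J| ≥ n−2h that occurs in a steepest run has L flat indices.

d) If |I| ≤ n−h, then |y − P_I y| ≤ e^L|A_I y| for all y.

e) Let ε ∈ [e^{−3m}, n] be a power of 2, and ε′ = 2nε√M. Let J_1,…,J_L be subsets of a common set U with all |U∖J_s| < h. Suppose each p_{J_s} is at distance at least e^Lε′ from the span of the earlier ones. Then there is no set R of L indices, disjoint from every J_s, with |a_i·p_{J_s}| ≤ ε′ for all i ∈ R and all s.

*Proof.* A standard Gaussian variable lies in a given interval of length 2t with probability at most t. Also, the rows outside J are independent of p_J. So a) fails with probability at most (m+1)2^m e^{−m}, and b) with probability at most 4^m e^{−Lh}. Both tend to zero.

For c), we may assume by (B) and (D) that all rows and all points of D have length at most n. If R is a set of L flat indices for J, then J is counted in Lemma 6 with Q the complement of R. The rows of R are independent of A_Q and p. So the expected number of pairs J, R is at most

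$$m^Le^{-L^2}\sum_{d\le2h}16(mn^4)^d=\exp\big(L\log m-L^2+O(n\log n/L)\big).$$

This tends to zero when C_1 is large.

For d), a given row of A_I is within √n e^{−L} of the span of the others with probability at most (√n e^{−L})^h ≤ e^{−2m+o(m)}. There are at most m2^m cases. If none occurs, the least singular value of every such A_I is at least e^{−L}.

For e), fix ε, R and the J_s, and condition on p and the rows outside R. For i ∈ R, each a_i·p_{J_s} has standard deviation at least e^Lε′ given the earlier ones. All L² inequalities therefore hold with probability at most e^{−L³}. The number of cases is at most O(m)·2^m·m^{hL}·m^L = exp(O(n log n)). A large C_1 completes the proof. ∎

**Theorem 3.** For the Gaussian problem of §2, whp N_steep < M^{13} ≤ exp(C n^{1/3}(log n)^{4/3}).

*Proof.* Assume the conclusions of Lemma 7, and that all |a_i| ≤ n. Suppose that a steepest run has M^{13} steps.

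By a), log|v_s|² decreases by at most 3m in all. If i is the constraint that blocks step s, then a_i·v_s ≥ e^{−2m} and a_i·v_{s+1} ≤ 0. So by (6) each turn lowers |v_s|² by at least e^{−4m}/n² ≥ e^{−5m}.

*We first find a well conditioned stretch.* Divide the run into M^7 stretches of M^6 steps. On one of them log|v_s|² decreases by at most 3m/M^7. By (6), for any s and t in this stretch,

$$|v_s-v_t|^2\le(6m/M)\,|v_s|^2\le n^{-2}e^{-2L}|v_s|^2 .$$

Let U be the union of its sets J_s. Each i ∈ U has a_i orthogonal to some v_t. So every index of U∖J_s is flat for J_s, and b) gives |U∖J_s| < h.

A set of at most m elements has fewer than M subsets of size less than L. Therefore:

(∗) Among any M distinct sets of indices, one omits at least L elements of their union.

By (∗), some J_s in the stretch has L flat indices. By c) it has fewer than n−2h elements. Hence |U| ≤ n−h, and d) applies to every subset of U.

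*We next confine many directions to a small subspace.* Divide the stretch into M^5 blocks of M steps. For a block b, let Δ_b be the decrease of |v|² from its first step to its last. Let ε_b be the power of 2 with ε_b² ≤ Δ_b < 4ε_b². It lies in the range considered in e).

By (∗), choose a step of the block, with set J^b and direction v^b, and a set R_b of L indices outside J^b, each of which belongs to some other J_s of the block. By (6),

$$|a_i\cdot v^b|\le2n\varepsilon_b\sqrt M\qquad(i\in R_b).$$

There are at most M possible sets R_b and O(m) possible values ε_b. So at least M³ blocks share the same R and ε. We keep only these.

Put θ = e^Lε′. Choose vectors v^b one at a time, each at distance at least θ from the span of those already chosen. By e), the process stops before L have been chosen. Thus all the v^b lie within θ of a subspace Y of dimension less than L.

*Finally we count the blocks.* Let y^b be the projection of v^b on Y, and put

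$$I_b=\{i\in U:\ |a_i\cdot y^b|\le n\theta\}.$$

This set is determined by the position of y^b relative to 2m hyperplanes in Y. So it takes at most (4m+1)^L = M^{1+o(1)} values.

Suppose I_b = I. Then J^b ⊂ I, so P_I v^b = p_I. Also |a_i·v^b| ≤ 2nθ for i ∈ I. By d),

$$0\le|v^b|^2-|p_I|^2=|v^b-P_Iv^b|^2\le4n^3e^{2L}\theta^2=16\,n^5e^{4L}M\varepsilon^2 .$$

Among any three kept blocks, the values of |v^b|² for the earliest and the latest differ by at least ε², because the whole of the middle block lies between them. So at most 2(16n⁵e^{4L}M+1) = M^{1+o(1)} kept blocks have I_b = I.

There are thus at most M^{2+o(1)} kept blocks. But we kept at least M³, which is a contradiction. ∎

**Corollary.** For each fixed α > 2, whp

$$N_{\rm steep}=\exp\big(n^{1/3+o(1)}\big),\qquad N_{\rm free}\ge\exp\big(n^{1/2-o(1)}\big).$$

In particular, whp N_free exceeds any fixed power of N_steep.

The advantage of the steepest direction, which Thurber saw in his two upper bounds, is thus real on almost every Gaussian problem, when the longest runs are compared. We have not proved an upper bound to match Theorem 1. Also, the bad starting points in Theorems 1 and 2 depend on the data. Whether the pebble released at the origin takes only polynomially many steps remains open.

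## References

1. O. Angel, S. Bubeck, Y. Peres and F. Wei, Local max-cut in smoothed polynomial time, *Proc. 49th STOC* (2017).
2. S. Artstein-Avidan, A. Giannopoulos and V. D. Milman, *Asymptotic Geometric Analysis, Part I*, Amer. Math. Soc., 2015.
3. E. Bach and S. Huiberts, Optimal smoothed analysis of the simplex method, arXiv:2504.04197.
4. K. H. Borgwardt, *The Simplex Method: A Probabilistic Analysis*, Springer, 1987.
5. E. J. Candès and T. Tao, Decoding by linear programming, *IEEE Trans. Inform. Theory* 51 (2005).
6. S. Y. Chang and K. G. Murty, The steepest descent gravitational method for linear programming, *Discrete Appl. Math.* 25 (1989), 211–239.
7. D. L. Donoho and J. Tanner, Neighborliness of randomly projected simplices in high dimensions, *Proc. Natl. Acad. Sci. USA* 102 (2005).
8. M. Etscheid and H. Röglin, Smoothed analysis of local search for the maximum-cut problem, *ACM Trans. Algorithms* 13 (2017).
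9. Y. Gordon, Some inequalities for Gaussian processes and applications, *Israel J. Math.* 50 (1985).
10. V. Klee and G. J. Minty, How good is the simplex algorithm?, in *Inequalities III*, Academic Press, 1972.
11. G. S. Lueker, Exponentially small bounds on the expected optimum of the partition and subset sum problems, *Random Structures Algorithms* 12 (1998).
12. T. L. Morin, N. Prabhu and Z. Zhang, Complexity of the gravitational method for linear programming, *J. Optim. Theory Appl.* 108 (2001).
13. J. B. Rosen, The gradient projection method for nonlinear programming, Part I, *J. SIAM* 8 (1960).
14. D. A. Spielman and S.-H. Teng, Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time, *J. ACM* 51 (2004).
15. J. K. Thurber, *A Geometric Algorithm for Solving the General Linear Programming Problem*, Report IMM-NYU 249, New York University, 1958.
16. J. D. Vaaler, A geometric inequality with applications to linear forms, *Pacific J. Math.* 83 (1979).
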